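# Two-Node Neural Nets Are Hard to Train Even with Polynomially Many Extra Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Vitter proved that it is $\mathcal{NP}$-complete to decide whether a set of boolean examples is consistent with a 2-cascade neural net, a threshold net with two non-input nodes. We show that training stays hard when the learner may use polynomially many nodes, connected in any feedforward pattern, and need only beat random guessing. For $n$ inputs it is $\mathcal{NP}$-hard, under randomized reductions, to distinguish training sets consistent with a 2-cascade net from training sets on which every net of $n^{1/2-\epsilon}$ nodes has accuracy $1/2+o(1)$. For $k$-cascade nets the bound becomes $n^{1-1/k-\epsilon}$. Depth and weights are unrestricted.

It follows that a net of size $m^{1/2-\epsilon}$ consistent with $m$ examples is hard to find even when one of constant size exists. This exponent is optimal, since a consistent net of size $2\lceil\sqrt m\,\rceil$ can always be built in polynomial time. We also extend the hardness result to nets of rectified linear nodes.

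## 1 Introduction

When a small neural net is hard to train, the usual remedy is to train a larger one. In this paper we ask how much larger it must be. Blum and Rivest [1988] showed that training a three-node net is $\mathcal{NP}$-complete. Lin and Vitter [1991] brought the number of nodes down to two and deduced that minimizing the size of a consistent net is $\mathcal{NP}$-complete. Their theorem leaves open what can be done with even one extra node.

Later work allows some slack. Alekhnovich et al. [2008] showed that it is hard to fit an intersection of two halfspaces by an intersection of any constant number of halfspaces. Khot and Saket [2011] extended this, for real inputs, to weak learning by any function of a constant number of halfspaces. The result closest to ours is that of Ghoshal and Saket [2021], who proved the same for boolean inputs and a 2-term DNF target. Such a target is a 2-cascade net, and a net of $\ell$ nodes is a function of at most $2^\ell-1$ halfspaces. Their theorem therefore excludes nets of any constant size, and it implies Lin and Vitter's conjecture that $k$-cascade training is hard for each fixed $k$.

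Two other lines of work treat more general hypotheses but need larger targets. Hirahara [2022] proved that minimizing the size of a consistent circuit is $\mathcal{NP}$-hard under randomized reductions, with an optimum that grows with the input. Klivans and Sherstov [2009] and Tiegel [2024] exclude all efficient hypotheses, under lattice assumptions, for intersections of a growing number of halfspaces.

Section 2 fixes our model. In Section 3 we prove the main result, which keeps the two-node target and raises the size of the excluded nets from a constant to $n^{1/2-\epsilon}$. Counting halfspaces cannot give such a bound, since hardness for polynomially many halfspaces would in that way cover only logarithmically many nodes. We work instead with the communication needed to evaluate a net. In Section 4 we determine the exponent of approximability of the optimal net in terms of the number of examples. Section 5 treats rectified linear nodes. The appendix constructs the linear equations from which our reduction starts.

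## 2 The Neural Net Model

Inputs come from $\{0,1\}^n$, and logarithms are to base 2.

**Definition 1** The *threshold unit* $[\vec w;\theta]$ outputs 1 on $\vec x$ if $\vec w\cdot\vec x\ge\theta$, and 0 otherwise. A *net of size* $\ell$ is a sequence $N_1,\dots,N_\ell$ of threshold units with real weights. Each unit may read all the inputs and all earlier units, and $N_\ell$ gives the output. A *$k$-cascade net* is a net of size $k$ in which $N_i$ reads only the inputs and $N_{i-1}$.

**Definition 2** The *accuracy* of a net on a training set, or on a distribution of labeled examples, is the probability that it labels a random example correctly. A net is *consistent* with a training set if its accuracy there is 1.

We use three standard facts.

- **(F1)** The class of nets of size at most $\ell$ has VC dimension $O(\ell(n+\ell)\log(2\ell))$ [Baum and Haussler 1989].
- **(F2)** Draw $m$ labeled examples independently from one distribution. With probability at least $1-1/m$, every function in a class of VC dimension $V$ has accuracies on the sample and on the distribution that differ by $O(\sqrt{V\log m/m})$ [Vapnik and Chervonenkis 1971].
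- **(F3)** Two parties with shared random coins can compare two $n$-bit integers, one held by each, with error probability at most $1/3$ by exchanging $O(\log n)$ bits [Nisan 1993].

We write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(\xi)=e^{2\pi i\xi}$. The *norm* $\|\xi\|$ is the distance from $\xi$ to the nearest integer.

## 3 Cascade Neural Nets and Oversized Nets

We study the following promise problem, for fixed $k\ge2$ and $0<\epsilon<1/2$.

OVERSIZED $k$-CASCADE TRAINING
*Instance:* A training set $S$ on $n$ boolean inputs that satisfies one of two conditions:

1. Some $k$-cascade net, computing an intersection of $k$ halfspaces, is consistent with $S$.
2. Every net of size at most $n^{1-1/k-\epsilon}$ has accuracy at most $1/2+n^{-\epsilon/3}$ on $S$.

*Question:* Which condition holds?

The reduction starts from linear equations that have either a very sparse 0–1 solution or no moderately sparse solution, even approximately and modulo 1.

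**Theorem 1** *Fix $\beta>0$. From a 3-CNF formula $\phi$ we can compute in polynomial time a power of two $R\ge|\phi|$, a positive integer $b\le R^\beta$, a matrix $A\in\{-1,0,1\}^{J\times D}$ with $D\le R^{1+\beta}$, and a vector $v\in\{0,1\}^D$, with the following properties.*

1. *If $\phi$ is satisfiable, some $w\in\{0,1\}^D$ with at most $R^\beta$ ones has $Aw=0$ and $v\cdot w=1$.*
2. *Suppose $\phi$ is unsatisfiable. If $\theta\in\mathbb T^D$ has $\|v\cdot\theta\|\ge1/R$, and $\|A_j\cdot\theta\|<2^{-b}$ for every row $A_j$, then at least $R$ coordinates of $\theta$ have norm at least $2^{-b}$.*

The nearly linear gap in Theorem 1 is not new. After work of OpenAI and of Song on the nearest codeword problem (see [Gao 2026]), Hair and Sahai [2026] obtained such a gap for minimum distance, with one integer matrix for all fields. We need the particular form above, and we prove it in the appendix. Our main result is the following.

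**Theorem 2** *OVERSIZED $k$-CASCADE TRAINING is $\mathcal{NP}$-hard under randomized reductions. More precisely, a randomized polynomial-time algorithm maps a 3-CNF formula $\phi$ to a set of $m\le n^{2-1/k}$ examples on $n\ge|\phi|$ inputs. With probability $1-o(1)$, condition 1 holds if $\phi$ is satisfiable and condition 2 holds if it is not.*

*Proof:* We hide the label under a random combination of the rows of $A$ and a little sparse noise. A sparse solution cancels the rows and usually misses the noise. This is the decryption mechanism of [Barta et al. 2020]; hiding labels by secret sharing is also central to [Hirahara 2022]. We let $k-1$ nodes make independent attempts to read the label. The last node is a Bloom filter [Bloom 1970] that stores the examples on which all attempts fail. Finally, we split each example into two additive shares, so that a net must in effect communicate between them.

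Put $\alpha=1-1/k$, fix a rational $\beta$ with $0<\beta\le\epsilon/(10(k+9))$, and apply Theorem 1. Asymptotic statements refer to $R\to\infty$. Let
$$m=\lfloor R^{1+\alpha-k\beta}\rfloor,\qquad t=5\log R,\qquad M=(JR+2)2^b .$$
Let $\rho$ be the power of two in $(R^{\alpha-1}/2,\,R^{\alpha-1}]$, and let $P$ be the least power of two with $P\ge RmkDM$. Let $\mathcal U$ be the uniform distribution on $\{0,\dots,2^b-1\}$. We draw $m$ independent examples, each as follows.

1. Choose the label $y\in\{+1,-1\}$ uniformly.
2. For $c=1,\dots,k-1$, choose $r^c\in\mathbb Z^J$ and $e^c\in\mathbb Z^D$ with independent entries. An entry of $r^c$ is a sum of $R$ independent draws from $\mathcal U$. An entry of $e^c$ is a draw from $\mathcal U$ with probability $\rho$, and is 0 otherwise. Put
$$x^c=yv+A^{\mathsf T}r^c+e^c,\qquad x=(x^1,\dots,x^{k-1}).$$
3. Choose $a$ uniformly from $\mathbb G=\mathbb Z_P^{(k-1)D}$, and put $a'=a+x\bmod P$.
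4. Choose a *tag* of $t$ blocks of $R$ bits. Each block has a single 1, in an independent uniform position.

The input consists of the tag and the binary digits of $a$ and $a'$, whose entries we take in $\{0,\dots,P-1\}$. Since $\log P=b+O(\log R)$, we have
$$R\le n=2(k-1)D\log P+tR\le R^{1+3\beta}.$$
Thus $m\le n^{2-1/k}$. With probability $1-o(1)$ the tags, and hence the inputs, are distinct.

($\Longrightarrow$) Suppose $\phi$ is satisfiable, and take $w$ from Theorem 1. The entries of $x$ have absolute value at most $M$, so each entry of $a+x$ wraps around modulo $P$ with probability at most $M/P$. With probability at least $1-1/R$ this never happens in the whole training set. In that case
$$w\cdot(a'^c-a^c)=w\cdot x^c=y+w\cdot e^c .$$
The left side is a linear function of the input bits. Let $h_c$ be the halfspace on which it is nonnegative. Since $w\cdot e^c\ge0$, every positive example lies in $h_1\cap\dots\cap h_{k-1}$.

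Call a negative example *exceptional* if $w\cdot e^c\ne0$ for all $c$. Every other negative example is excluded by some $h_c$. The expected number of exceptional examples is at most
$$m(\rho R^\beta)^{k-1}\le R^{1-\beta}. \tag{1}$$
By Markov's inequality there are at most $R/2$ of them, with probability $1-o(1)$.

Mark each tag position at which some exceptional example has a 1. Let $h_k$ be the halfspace on which the marked bits sum to at most $t-1$. It excludes every exceptional example. At most half of each block is marked, and the tags of the positive examples are independent of the marks. Hence $h_k$ contains all the positive examples, except with probability $m2^{-t}=o(1)$.

So $h_1\cap\dots\cap h_k$ is consistent with the training set. Write $h_c=[\vec u_c;\theta_c]$, and choose $g>\max_c(|\theta_c|+\sum_i|u_{c,i}|)$. The intersection is computed by the cascade
$$N_1=[\vec u_1;\theta_1],\qquad N_c=[\vec u_c,g;\ \theta_c+g]\quad(2\le c\le k),$$
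in which $g$ is the weight on $N_{c-1}$.

($\Longleftarrow$) Suppose $\phi$ is unsatisfiable. We first bound the accuracy of a net on the distribution of one example. Write $x=y\bar v+\zeta$, where $\bar v=(v,\dots,v)$ and $\zeta$ is independent of $y$. For $s:\mathbb Z_P\to\mathbb R$, put $\hat s(\xi)=\sum_us(u)\mathrm e(u\xi)$ for $\xi\in P^{-1}\mathbb Z/\mathbb Z$. Define a signed measure on $\mathbb G\times\mathbb G$ by
$$\sigma_s(a,a')=\frac1{|\mathbb G|}\sum_{u\in\mathbb Z_P}s(u)\Pr[u\bar v+\zeta\equiv a'-a \pmod P].$$
It is linear in $s$, and $\|\sigma_s\|_1\le\|s\|_1$. Let $s_0(\pm1)=\pm1/2$, with $s_0=0$ elsewhere. A function $f:\mathbb G\times\mathbb G\to\{0,1\}$ then has accuracy $1/2+\sigma_{s_0}(f)$, where $\sigma(f)=\sum\sigma(a,a')f(a,a')$.

We treat the high and low frequencies of $s_0$ separately. Put $\tau=k/R$. Call $s$ *high-pass* if $|\hat s|\le1$ everywhere and $\hat s(\xi)=0$ whenever $\|\xi\|\le\tau$.

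**Lemma 1** *If $s$ is high-pass, then $|\sigma_s(\mathcal A\times\mathcal A')|\le e^{-\rho R/2}$ for all $\mathcal A,\mathcal A'\subseteq\mathbb G$.*

*Proof:* Let $\theta=(\theta^1,\dots,\theta^{k-1})$ range over $(P^{-1}\mathbb Z/\mathbb Z)^{(k-1)D}$, and put $\Phi(\theta)=\hat s(\bar v\cdot\theta)\,\mathbf E\,\mathrm e(\theta\cdot\zeta)$. Fourier inversion gives
$$\sigma_s(\mathcal A\times\mathcal A')=\sum_\theta\Phi(\theta)\Big(\frac1{|\mathbb G|}\sum_{a\in\mathcal A}\mathrm e(\theta\cdot a)\Big)\Big(\frac1{|\mathbb G|}\sum_{a'\in\mathcal A'}\mathrm e(-\theta\cdot a')\Big).$$
By Cauchy–Schwarz and Parseval, its absolute value is at most $\max_\theta|\Phi(\theta)|$.

If $\Phi(\theta)\ne0$, then $\|\bar v\cdot\theta\|>k/R$, so $\|v\cdot\theta^c\|\ge1/R$ for some $c$. Let $\psi(\xi)=\mathbf E_{u\sim\mathcal U}\,\mathrm e(u\xi)$. By independence,
$$|\Phi(\theta)|\le\prod_j|\psi(A_j\cdot\theta^c)|^R\ \prod_i\big|1-\rho+\rho\,\psi(\theta^c_i)\big|,$$
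and every factor is at most 1. Summing the geometric series gives $|\psi(\xi)|\le1/(2^{b+1}\|\xi\|)$, which is at most $1/2$ when $\|\xi\|\ge2^{-b}$. By Theorem 1, either one factor of the first product is at most $2^{-R}$, or $R$ factors of the second are at most $1-\rho/2$. $\square$

**Lemma 2** *We can write $s_0=s_1+s_2$, where $\|s_1\|_1\le36\tau$ and $s_2$ is high-pass.*

*Proof:* We use a de la Vallée Poussin kernel. For $i=1,2$, let $I_i$ be the set of integers $j$ with $|j|\le i\lfloor\tau P\rfloor$. These are distinct modulo $P$. Define real functions on $\mathbb Z_P$ by
$$Q_i(u)=\sum_{j\in I_i}\mathrm e(-ju/P),\qquad Q=\frac{Q_1Q_2}{P|I_1|}.$$
Then $\hat Q(j/P)$ is the fraction of $j_1\in I_1$ for which $j-j_1$ is congruent to an element of $I_2$. It lies in $[0,1]$ and equals 1 for $j\in I_1$. So if $s_1$ is the convolution $s_0*Q$, then $s_2=s_0-s_1$ is high-pass.

Put $\nabla Q(u)=Q(u-1)-Q(u+1)$, so that $s_1=\nabla Q/2$. Parseval gives $\|Q_i\|_2=\sqrt{P|I_i|}$ and $\|\nabla Q_i\|_2\le8\pi\tau\|Q_i\|_2$. Also
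$$\nabla(Q_1Q_2)(u)=\nabla Q_1(u)\,Q_2(u-1)+Q_1(u+1)\,\nabla Q_2(u).$$
Cauchy–Schwarz now yields $\|s_1\|_1\le8\pi\tau\sqrt{|I_2|/|I_1|}\le36\tau$. $\square$

*Continuation of the Proof of Theorem 2.* Let $\ell=\lfloor n^{\alpha-\epsilon}\rfloor\le R^{\alpha-\epsilon+3\beta}$, and let $f$ be a net of size at most $\ell$. Fix the tag, which is independent of $(y,a,a')$. Give $a$ to one party and $a'$ to another.

As in [Nisan 1993], the parties evaluate the nodes in order. Once the earlier outputs are known, a node fires exactly when $p(a)\ge p'(a')$, for two real functions $p,p'$ known to both parties. Replacing values by their ranks among all possible values of $p$ and $p'$ makes this a comparison of $(n+1)$-bit integers. By (F3) and majority voting, each node can be evaluated with error probability at most $1/(\ell R)$. The total communication is
$$C=O(\ell\log^2R)=o(\rho R).$$

Let $\bar f(a,a')$ be the probability that the protocol accepts, so that $|f-\bar f|\le1/R$ everywhere. For fixed coins, the accepted pairs form a disjoint union of at most $2^C$ sets $\mathcal A\times\mathcal A'$. Lemmas 1 and 2 give
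$$\sigma_{s_0}(f)\le\frac1R+\sigma_{s_1}(\bar f)+\sigma_{s_2}(\bar f)\le\frac{1+36k}R+2^Ce^{-\rho R/2}=O(1/R). \tag{2}$$
Averaging over the tag shows that $f$ has accuracy at most $1/2+O(1/R)$ on the distribution.

It remains to pass to the training set. By (F1), the nets in question have VC dimension $V=O(\ell n\log n)$, and so
$$V/m=O(R^{-\epsilon+(k+6)\beta}\log R)=O(R^{-0.9\epsilon}). \tag{3}$$
By (F2), with probability $1-o(1)$ all of them have accuracy at most $1/2+o(R^{-0.4\epsilon})$ on the training set. Since $n\le R^{1.2}$, we have $R^{-0.4\epsilon}\le n^{-\epsilon/3}$. This is condition 2. $\square$

**Corollary 1** *Fix $\epsilon>0$. Unless $\mathcal{NP}=\mathcal{RP}$, no randomized polynomial-time algorithm, given examples consistent with a 2-cascade net, finds a net of size at most $n^{1/2-\epsilon}$ that labels 51% of them correctly.*

*Proof:* Running such an algorithm on the training set of Theorem 2 and checking its output would decide satisfiability with bounded error. The inclusion $\mathcal{NP}\subseteq\mathcal{BPP}$ implies $\mathcal{NP}=\mathcal{RP}$. $\square$

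## 4 Approximating the Optimal Net

We now turn to the optimization form of the problem in Lin and Vitter's Corollary 1.

OPTIMAL CONSISTENT NET
*Instance:* A set $S$ of $m$ labeled examples with distinct inputs in $\{0,1\}^n$.
*Problem:* Construct a smallest net consistent with $S$.

**Corollary 2** *For every $0<\epsilon<1/2$ there is a constant $k$ for which the following holds. Unless $\mathcal{NP}=\mathcal{RP}$, no randomized polynomial-time algorithm finds a consistent net of size at most $\max\{n^{1-\epsilon},m^{1/2-\epsilon}\}$, even when the optimum is at most $k$.*

*Proof:* Apply Theorem 2 with $k=\lceil2/\epsilon\rceil$ and with $\epsilon/2$ in place of $\epsilon$. Since $m\le n^2$, we have $m^{1/2-\epsilon}\le n^{1-\epsilon}$. Now argue as in Corollary 1. $\square$

The exponent of $m$ cannot be raised. It is known in several settings that roughly $\sqrt m$ nodes can memorize $m$ examples (see, for instance, [Vershynin 2020] and [Rajput et al. 2021]). In our model the argument is short.

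**Theorem 3** *A consistent net of size at most $2\lceil\sqrt m\,\rceil$ can be constructed in polynomial time.*

*Proof:* Let $g=\lceil\sqrt m\,\rceil$. Sort the examples by $\mathrm{val}(\vec x)=\sum_i2^{i-1}x_i$, and cut the list into at most $g$ nonempty groups of at most $g$ examples each. For each group $i\ge2$, let node $T_i$ fire when $\mathrm{val}(\vec x)$ is at least the first value in that group.

Let $\theta_{i,1},\theta_{i,2},\dots$ be the values in group $i$ at which the label changes, in increasing order. Here the first example of the group counts as a change if it is positive. Pad this list to length $g$ with copies of $2^n$. For $j\le g$, let node $U_j$ fire when
$$\mathrm{val}(\vec x)-\sum_{i\ge2}(\theta_{i,j}-\theta_{i-1,j})\,T_i\ \ge\ \theta_{1,j}.$$
On group $i$ this says $\mathrm{val}(\vec x)\ge\theta_{i,j}$. The nodes $U_j$ that fire therefore form an initial segment, whose length is odd exactly on the positive examples. The output node tests whether $U_1-U_2+U_3-\cdots\ge1$. $\square$

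## 5 Nets of Rectified Linear Nodes

A *rectified net* is defined as in Definition 1, except that each hidden node outputs $\max\{0,\vec w\cdot\vec x-\theta\}$. An architecture of this kind with $W$ parameters and $\ell$ nodes has VC dimension $O(W\ell)$ [Bartlett et al. 2019].

**Theorem 4** *Fix $k\ge2$ and $0<\epsilon<1/3$. Under randomized reductions it is $\mathcal{NP}$-hard to distinguish the following two cases:*

1. *The training set is consistent with a $k$-cascade net, and also with a rectified net that has $k$ hidden nodes.*
2. *Every rectified net of size at most $n^{(k-1)/(k+1)-\epsilon}$ has accuracy at most $1/2+n^{-\epsilon/3}$ on it.*

*Proof:* Repeat the proof of Theorem 2 with $\alpha=(k-1)/(k+1)$ and $m=\lfloor R^{1+2\alpha-k\beta}\rfloor$. Inequality (1) still holds because $2\alpha=(k-1)(1-\alpha)$, and we still have $m2^{-t}=o(1)$. The intersection of the $h_c$ is computed by the rectified net that tests whether $\sum_c\max\{0,\theta_c-\vec u_c\cdot\vec x\}\le0$.

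In the unsatisfiable case, the two parties determine in order which nodes are active. Once this is known for the earlier nodes, the argument of the next node is a known affine function of the input. One comparison per node again suffices, so (2) holds. The VC dimension is now $O(\ell^2n)$. Hence $V/m=O(R^{-2\epsilon+(k+9)\beta})$, which is within the final bound in (3). $\square$

## 6 Conclusions

The hardness of training two nodes survives polynomially many extra nodes, unlimited depth, and a weak accuracy requirement. For targets of sufficiently large constant size, no efficient algorithm improves on the memorization of Theorem 3 by a fixed power of $m$, unless $\mathcal{NP}=\mathcal{RP}$.

Two questions remain. Our reduction is randomized, whereas Lin and Vitter's is deterministic, and we do not know how to remove the randomness. Also, for $k=2$ we obtain $n^{1/2-\epsilon}$ nodes, or $m^{1/3-\epsilon}$ in terms of the training set. We do not know whether those two exponents are optimal.

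## Appendix

Here we prove Theorem 1. The weightings below are a form of the super-assignments of Dinur et al. [2003], who also shrink their tables recursively. The use of lossless expanders to limit cancellation appears in [Hair and Sahai 2026], as does the counting by multiplicities in Lemma 3. Our proof does not depend on their results.

A *weighting* of a finite set $X$ is a function $\mu$ from $X$ to an abelian group $G$. We write $|\mu|$ for the size of its support. Its *image* under a partial map $f$ is $f_*\mu(z')=\sum_{f(z)=z'}\mu(z)$. Taking images is additive and respects composition.

**Definition 3** A *system of width $K$* is a directed multigraph, with loops allowed. Each vertex $a$ has a space $X_a=\mathbb F_2^{K_a}$ with $K_a\le K$. Each edge $a\to a'$ carries a linear map $f:X_a\to X_{a'}$, possibly restricted to the vectors that satisfy one clause of at most three literals. The *size* of the system is its number of vertices and edges.

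The system is *solvable* if there are points $z_a\in X_a$ such that, on every edge, $f(z_a)$ is defined and equals $z_{a'}$. A *weighted solution* is a family of weightings $\mu_a:X_a\to G$ with $f_*\mu_a=\mu_{a'}$ on every edge. The system is *$L$-rigid* if, for every abelian group $G$, the only weighted solution with all $|\mu_a|\le L$ is zero.

A formula gives a system with one vertex, whose space is the set of assignments. Each clause gives a loop carrying the identity map restricted by that clause. This system is solvable if the formula is satisfiable, and is $L$-rigid for every $L$ otherwise. Our first goal is to make its width logarithmic. We use the following expander.

**Theorem 5** [Guruswami, Umans, and Vadhan 2009] *Let $E$ be an irreducible polynomial of degree $d$ over $\mathbb F_q$, and let $h\ge2$ and $s\ge1$ be integers. Identify $\mathbb F_q^d$ with the polynomials of degree less than $d$. For $t\in\mathbb F_q$ put*
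$$H_t(f)=\big((f^{h^i}\bmod E)(t)\big)_{0\le i<s}\in\mathbb F_q^s .$$
*Then every set $\mathcal Y$ of at most $h^s$ polynomials satisfies $\mathbf E_t|H_t(\mathcal Y)|\ge(1-dhs/q)|\mathcal Y|$, where $t$ is uniform.*

In characteristic 2, a suitable $E$ can be found in deterministic polynomial time [Shoup 1990].

Through Lemma 5, let $h$ be a power of two, $q=h^2$, and $F=\mathbb F_h$. Then $H_t$ is $F$-linear, and we regard its restriction to $F^d$ as a $2s\times d$ matrix over $F$. We say that $t$ *isolates* a matrix $Y$ in a set $\mathcal Y$ if no other $Y'\in\mathcal Y$ has $H_tY'=H_tY$.

**Lemma 3** *Let $\eta=2d^2s/h$. If $\mathcal Y\subseteq F^{d\times p}$ with $p\le d$ and $|\mathcal Y|\le h^s$, then the expected number of elements of $\mathcal Y$ that $t$ fails to isolate is at most $\eta|\mathcal Y|$.*

*Proof:* Put $\eta_0=ds/h$. Fix $i\le p$, and consider a class of matrices in $\mathcal Y$ that share their first $i-1$ columns. List the distinct values of their $i$th column as $y_1,\dots,y_l$, with multiplicities $c_1\ge\dots\ge c_l$, and put $c_{l+1}=0$. Discard the matrices of the class with value $y_j$ if $H_ty_j=H_ty_{j'}$ for some $j'<j$.

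By Theorem 5, on average at most $\eta_0j$ of the first $j$ values are discarded. The expected number of matrices discarded from the class is therefore at most
$$\sum_j(c_j-c_{j+1})\,\eta_0j=\eta_0\sum_jc_j .$$
Over all $i$ and all classes, we discard on average at most $p\eta_0|\mathcal Y|$ matrices. Two survivors have different images, as the first column in which they differ shows. Finally, the number of non-isolated elements is at most $2(|\mathcal Y|-|H_t\mathcal Y|)$. $\square$

By transposition, the lemma also applies to the maps $X\mapsto XH_t^{\mathsf T}$, and we use the word "isolates" for these maps too. Assume that $L$ is a positive integer and that
$$4s+3\le d,\qquad\eta\le\frac1{100d},\qquad5L\le h^s. \tag{4}$$
Lemma 3 has two immediate consequences.

- **(a)** A weighting with support of size at most $5L$ is zero if its images vanish for all $t$.
- **(b)** Two distinct matrices have the same image for at most an $\eta$ fraction of the $t$.

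Let $\mathcal B$ be the family consisting of the matrices $H_u$, the stacked matrices $B_{uu'}=\binom{H_u}{H_{u'}}$, and the matrices obtained by appending three unit rows to some $H_u$.

**Lemma 4** *Assume (4). For each $t$ let $\nu_t$ be a weighting of $F^{d\times2s}$. For each $B\in\mathcal B$ let $\mu_B$ be a weighting of the matrices with the same shape as $B$. Suppose that all supports have size at most $L$, and that*
$$(X\mapsto XH_t^{\mathsf T})_*\,\mu_B=(Y\mapsto BY)_*\,\nu_t\qquad\text{for all }B,t. \tag{5}$$
*Then some weighting $\mu$ of $F^{d\times d}$ with $|\mu|\le2L$ has image $\nu_t$ under $Z\mapsto ZH_t^{\mathsf T}$ and image $\mu_B$ under $Z\mapsto BZ$, for all $t$ and $B$.*

*Proof:* Put $\omega=\mathbf E_t|\nu_t|$. We prove the following claim under the weaker assumptions that $0<\omega\le L$ and that all supports have size at most $3L$.

*Claim.* There are a matrix $Z$ and a group element $\gamma\ne0$ such that $\nu_t(ZH_t^{\mathsf T})=\gamma$ for at least $3/4$ of the $t$.

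The lemma follows from the claim. Subtract from all the weightings the images of the weight $\gamma$ placed at $Z$. This preserves (5), lowers $\omega$ by at least $1/2$, and enlarges each support by at most one. After at most $2L$ such steps all the $\nu_t$ vanish, and then so do all the $\mu_B$, by (5) and (a). We take $\mu$ to be the sum of the subtracted weights.

To prove the claim, let $\mathcal P_{uu'}$ be the support of $\mu_{B_{uu'}}$. The elements that $t$ isolates give distinct points in the support of (5), which has size at most $|\nu_t|$. Hence $(1-\eta)|\mathcal P_{uu'}|\le\omega$, and so
$$|\mathcal P_{uu'}|\le(1+2\eta)\omega. \tag{6}$$

Call $\binom X{X'}\in\mathcal P_{uu'}$ *matched at $t$* if $t$ isolates it in $\mathcal P_{uu'}$ and exactly one $Y$ in the support of $\nu_t$ has $H_uY=XH_t^{\mathsf T}$. This matrix $Y=Y(u,X,t)$ does not depend on $u'$ or $X'$. Evaluating (5) at $\binom X{X'}H_t^{\mathsf T}$ shows that a matched element satisfies
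$$H_{u'}Y=X'H_t^{\mathsf T},\qquad\nu_t(Y)=\mu_{B_{uu'}}\tbinom X{X'}\ne0. \tag{7}$$

Suppose $u$ isolates $Y$ in the support of $\nu_t$. By (5), some element of $\mathcal P_{uu'}$ maps to $B_{uu'}Y$, and this element is matched at $t$ provided $t$ isolates it. Different such $Y$ give different elements. Averaged over $u,u',t$, the number of matched elements is thus at least $(1-\eta)\omega-2\eta\omega$. By (6), the average number of unmatched elements is at most $5\eta\omega$.

Call an element of $\mathcal P_{uu'}$ *good* if it is unmatched for at most a $1/(4d)$ fraction of the $t$. By Markov's inequality, the number of good elements, averaged over $u,u'$, is at least
$$(1-3\eta)\omega-20d\eta\omega\ge\omega/2 .$$
By (7) and (b), distinct good elements of $\mathcal P_{uu'}$ have distinct upper halves $X$.

These upper halves lie in the set $\mathcal X_u$ of all $X$ such that $XH_t^{\mathsf T}\in H_u(\operatorname{supp}\nu_t)$ for at least half of the $t$. Counting isolated elements shows that every subset $\mathcal X\subseteq\mathcal X_u$ of size at most $5L$ has $(1/2-\eta)|\mathcal X|\le\omega$. Since $\omega\le L$, it follows that $|\mathcal X_u|\le3\omega$. Therefore some pair $(u,X)$ has the property that $X$ is the upper half of a good element of $\mathcal P_{uu'}$ for at least $1/6$ of the $u'$.

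By (b), the matrices $H_{u'}$ for these $u'$ have no common nonzero kernel vector. The same is then true of some $j\le d$ of them, say $H_{u_1},\dots,H_{u_j}$. Choose matrices $C_i$ with $\sum_iC_iH_{u_i}=I$. Let $\binom X{X_i'}$ be the corresponding good elements, and put $Z=\sum_iC_iX'_i$. For at least $3/4$ of the $t$, all $j$ of these elements are matched, and (7) gives
$$Y(u,X,t)=\sum_iC_iH_{u_i}Y(u,X,t)=ZH_t^{\mathsf T}.$$
By (7) again, the claim holds with $\gamma=\mu_{B_{uu_1}}\binom X{X_1'}$. $\square$

**Lemma 5** *There is a constant $\kappa_*$ for which the following holds. Let $\Lambda\ge\log K$ be a positive integer with $\kappa=K/\Lambda\ge\kappa_*$. A system of width $K$ can be transformed into one of width at most $\kappa^{4/5}\Lambda$, whose size is larger by a factor of at most*
$$(2K^5)^7\,2^{7\Lambda\kappa^{-1/4}},$$
*in time polynomial in the resulting size bound. Solvability is preserved. If $5L\le2^\Lambda$ and the old system is $2L$-rigid, then the new one is $L$-rigid.*

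*Proof:* Put
$$s=\lceil\kappa^{1/4}\rceil,\qquad\lambda=\lceil5\log K+\Lambda/s\rceil,\qquad h=2^\lambda,\qquad d=\lceil\sqrt{K/\lambda}\,\rceil .$$
For large $\kappa$ we have $\lambda\le7\Lambda$, $\sqrt{\kappa/7}\le d\le K$, and $K\le d^2\lambda\le4K$. Also $h\ge K^5$ and $h^s\ge2^\Lambda$. Thus (4) holds whenever $5L\le2^\Lambda$.

First we normalize the system. Pad every space to $d^2\lambda$ bits, and identify it with $F^{d\times d}$ using a basis of $F$ over $\mathbb F_2$. The edge maps ignore the padding of their source and write zeros in the padding of their target. At each vertex add a loop that sets the padding to zero. This forces solutions to be supported on the old space.

By Gaussian elimination, each linear map is a product of $O(K^2)$ operations $z_i\leftarrow z_i+z_j$ on bits, where $i=j$ is allowed. Replace each edge by a path that first tests the clause and then performs these operations one at a time. These changes preserve solvability. They also preserve rigidity, since the weighting at each added vertex is an image of the weighting at an old one.

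Now replace each vertex $a$, whose point is a matrix $Z$, by vertices $(a,t)$, $(a,B)$, and $(a,B,t)$, for $t\in\mathbb F_q$ and $B\in\mathcal B$. Their spaces are the full matrix spaces containing $ZH_t^{\mathsf T}$, $BZ$, and $BZH_t^{\mathsf T}$, respectively. Join $(a,t)$ to $(a,B,t)$ by $Y\mapsto BY$, and join $(a,B)$ to $(a,B,t)$ by $X\mapsto XH_t^{\mathsf T}$.

Consider a normalized edge $a\to a'$ with map $f$. It either tests at most three bits of $Z$ or adds one bit to another. For each $u$, form $B$ by appending to $H_u$ three unit rows that select the rows of $Z$ containing these bits. Then $BZ$ contains both these bits and $H_uZ$. Hence there is a map $f_u$, of the kind allowed in Definition 3, with $f_u(BZ)=H_uf(Z)$ as partial maps of $Z$. Join $(a,B)$ to $(a',H_u)$ by $f_u$.

Solvability is clearly preserved. Given a weighted solution of the new system with supports of size at most $L$, Lemma 4 yields weightings $\mu_a$ with $|\mu_a|\le2L$ that induce it. On each normalized edge, $f_*\mu_a-\mu_{a'}$ has support of size at most $4L$, and its image under every $H_u$ vanishes. By (a) it is zero. So the $\mu_a$ solve the normalized system, and $2L$-rigidity makes them all vanish.

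The new width is at most $(4s+3)d\lambda=O(\kappa^{3/4}\Lambda)$, which is at most $\kappa^{4/5}\Lambda$ for large $\kappa$. Since $|\mathcal B|\le q+q^2+qd^3\le3q^2$, the size grows by a factor $O(K^2q^3)\le h^7$. Finally, $h\le2K^5\,2^{\Lambda\kappa^{-1/4}}$. $\square$

Let $N$ be the least power of two exceeding $|\phi|$, and put $U=N^{400}$. By padding $\phi$ we may assume that $N$ is large.

**Lemma 6** *Fix a positive integer $g$, and let $L=U^g$. In polynomial time we can construct a system of size at most $U$ and width $O(\log N)$ that is solvable if $\phi$ is satisfiable and $L$-rigid otherwise.*

*Proof:* Let $\Lambda=2\log L$ and $\bar\kappa=\max\{\kappa_*,2^{20},(56g)^4\}$. Start with the one-vertex system of $\phi$, and apply Lemma 5 as long as the width exceeds $\bar\kappa\Lambda$. Let $\kappa_1,\dots,\kappa_j$ be the values of $\kappa$ at these steps. Then $\kappa_1\le N$ and $\kappa_{i+1}\le\kappa_i^{4/5}\le\kappa_i/16$. Hence
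$$j=O(\log\log N),\qquad\prod_i\kappa_i\le N^5,\qquad\sum_i\kappa_i^{-1/4}\le2\bar\kappa^{-1/4}.$$
The final size is at most
$$(N+1)(2\Lambda^5)^{7j}\,N^{175}\,L^{28\bar\kappa^{-1/4}}\le N^{177}L^{1/(2g)}\le U .$$
If $\phi$ is unsatisfiable, the initial system is $2^jL$-rigid. Since $5\cdot2^jL\le L^2=2^\Lambda$, the final system is $L$-rigid. $\square$

Let $A_0$ be the matrix of the equations $f_*\mu_a=\mu_{a'}$ of this system. Its entries lie in $\{-1,0,1\}$, and its columns are indexed by the pairs $(a,z)$ with $z\in X_a$. The number $D_0$ of columns is bounded by a power of $N$ whose exponent depends only on $g$. Put $\Gamma=((D_0+2)!)^2$. The next lemma extends rigidity to approximate solutions.

**Lemma 7** *Let $\phi$ be unsatisfiable and $0<\delta\le1/2$. Suppose that $\theta\in\mathbb T^{D_0}$ has a coordinate of norm at least $\delta$, and that every entry of $A_0\theta$ has norm less than $\delta/\Gamma$. Then for some vertex $a$, more than $L$ coordinates $\theta(a,z)$ have norm at least $\delta/\Gamma$.*

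*Proof:* Suppose not. Put $\delta'=\delta/\Gamma$. Let $I$ be the set of coordinates of norm at least $\delta'$, and let $A_I$ consist of the corresponding columns of $A_0$. Lift $\theta_I$ to a real vector. Every entry of $A_I\theta_I$ is within $(D_0+1)\delta'$ of an integer.

Rigidity over $\mathbb Q$ shows that the columns of $A_I$ are independent. Choose a nonsingular $|I|\times|I|$ submatrix $A'$, and put $\Delta=|\det A'|\le D_0!$. Let $p$ be the integer vector nearest to $A'\theta_I$, and put $\theta'=A'^{-1}p$. By Cramer's rule, the entries of $\theta'$ are multiples of $1/\Delta$ and differ from those of $\theta_I$ by at most $(D_0+1)!\,\delta'$.

Each entry of $A_I\theta'$ is therefore a multiple of $1/\Delta$ that lies within $(D_0+2)!\,\delta'<1/\Delta$ of an integer. So it is an integer. Rigidity over $\mathbb T$ now makes $\theta'$ integral. Hence all coordinates of $\theta$ have norm at most $(D_0+1)!\,\delta'<\delta$, a contradiction. $\square$

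*Proof of Theorem 1:* It remains to make the gap nearly as large as the number of unknowns. We do so with a tree of copies of $A_0$.

Choose $g\ge2$ with $5/(g-1)\le\beta/2$, and take the system of Lemma 6, of width $K=O(\log N)$. We use Theorem 5 again, now with $h=U$, $s=g$, $d=K$, and $q$ the least power of two with $q\ge2KgU$. Embedding each $X_a$ in $\mathbb F_q^K$ gives maps $H'_t:X_a\to\mathbb F_q^g$. On any $L$ points, one of these maps takes at least $L/2$ values. For large $N$ we have $q\le U^2$ and $q^g\le U^{g+1}$.

A *step* is a triple $(a,t,\xi)$, where $a$ is a vertex, $t\in\mathbb F_q$, and $\xi\in\mathbb F_q^g$. There are at most $U^{g+4}$ steps. Let $r$ be a constant, chosen below. For each sequence $\pi$ of at most $r$ steps, introduce a block $\theta^\pi$ of $D_0$ unknowns. The rows of $A$ express two kinds of equations:

1. $A_0\theta^\pi=0$ for every $\pi$.
2. $\theta^{\pi'}(a,z)=\theta^\pi(a,z)$ whenever $\pi'$ is $\pi$ followed by $(a,t,\xi)$ and $H'_t(z)=\xi$.

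Fix a vertex $a_0$. Let $v$ be the indicator of the coordinates $(a_0,z)$ in the block of the empty sequence. Put
$$R=U^{(g-1)r},\qquad\delta_j=\frac1{RD_0(2\Gamma)^j},\qquad b=\lceil\log(1/\delta_r)\rceil .$$
Then $D\le(r+1)D_0R^{1+\beta/2}$ and $b=O(D_0^2+\log N)$. Since $D_0$ and $U$ do not depend on $r$, a large enough constant $r$ gives $D\le R^{1+\beta}$, $b\le R^\beta$, and $(r+1)U\le R^{\beta/2}$.

Suppose $\phi$ is satisfiable, and let $(z_a)$ solve the system. Call a step $(a,t,\xi)$ *true* if $H'_t(z_a)=\xi$. There are at most $U^3$ true steps. In each block whose steps are all true, let $w$ be the indicator of the pairs $(a,z_a)$, and let $w$ vanish in the other blocks. Equations of the first kind hold in every block. In an equation of the second kind, the two blocks are equal unless the last step is false. In that case $z\ne z_a$, and both sides are zero. Thus $Aw=0$. Also $v\cdot w=1$, and $w$ has at most $(r+1)U^{3r+1}\le R^\beta$ ones.

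Suppose $\phi$ is unsatisfiable, and let $\theta$ be as in part 2 of the theorem. Call a sequence of length $j$ *active* if its block has a coordinate of norm at least $\delta_j$. The empty sequence is active, because $\|v\cdot\theta\|\ge1/R$.

Let $\pi$ be active, of length $j<r$. All equations hold with error less than $2^{-b}\le\delta_{j+1}$. By Lemma 7 there are a vertex $a$ and $L$ points $z\in X_a$ with $\|\theta^\pi(a,z)\|\ge\delta_j/\Gamma=2\delta_{j+1}$. Some $H'_t$ takes at least $L/2\ge U^{g-1}$ values $\xi$ on these points. For each such $\xi$, an equation of the second kind shows that $\pi$ followed by $(a,t,\xi)$ is active.

By induction, at least $U^{(g-1)r}=R$ sequences of length $r$ are active. Each of their blocks contains a coordinate of norm at least $\delta_r\ge2^{-b}$. $\square$
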